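# Distributional Offline Policy Evaluation at Every Resolution: Minimax Rates in Total Variation, Kolmogorov and Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline estimation of the distribution of a policy's discounted, vector-valued return under general function approximation. Wu, Uehara and Sun (2023) proved a Wasserstein guarantee for Fitted Likelihood Estimation (FLE), but obtained total variation guarantees only for finite horizons. We show that an averaged version of FLE can be coupled with the true return so that, for all $u>0$ at once, their normalized distance exceeds $u$ with probability $O((Nu)^{-1/2})$. Here $N\asymp n(1-\gamma)^2/(C\log|\mathcal F|)$ is the effective sample size. This gives total variation error $N^{-\alpha/(2\alpha+1)}$ for $\alpha$-smooth returns in any dimension, and Kolmogorov error $\sqrt{(\log N)/N}$ for scalar returns with bounded density. We also improve the horizon dependence of the Wasserstein bound of Wu et al. under their own coverage condition. For sufficiently large finite classes, we prove that each rate is minimax optimal up to constants, jointly in the sample size, horizon, coverage and class size.

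## 1 Introduction

Many questions about a policy concern events rather than averages. We may want the probability that a cost exceeds a budget, or that a vector of outcomes lands in a safe region. A small Wasserstein error does not by itself control such probabilities. Total variation distance controls all of them, and Kolmogorov distance controls those defined by a threshold.

Wu et al. (2023) introduced FLE for distributional offline policy evaluation (OPE). Let $H=1/(1-\gamma)$, let $D$ be the diameter of the return space, $C$ a coverage coefficient, and $\iota$ the log-size of a Bellman complete class. With $n$ samples, their discounted guarantee (Corollary 4.14) is a $p$-Wasserstein error of $\widetilde O(DH^{3/2}(C\iota/n)^{1/(2p)})$. They set total variation aside because the discounted Bellman operator does not contract it.

In this work, we replace the contraction argument by a coupling. Our algorithm runs FLE on the whole dataset in every round and averages the later iterates. With $N=n/(H^2C\iota)$, the results are as follows.

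| Error | Condition on the return | Obtained from a root-$n$ Wasserstein bound | This work (upper and lower bound) |
|---|---|---|---|
| $\Pr(\lVert\hat z-z\rVert>uD)$ under a coupling | none | $n^{-1/2}/u$ | $(Nu)^{-1/2}$ |
| Total variation | $(\alpha,L)$-smooth | $n^{-\alpha/(2\alpha+2)}$ | $(L/N)^{\alpha/(2\alpha+1)}$ |
| Kolmogorov | density at most $B/H$ | $n^{-1/4}$ | $\sqrt{(B/N)\log(eN/B)}$ |

Under the Wasserstein coverage condition of Wu et al., we further show that the minimax $p$-Wasserstein error is of order $D\min\{1,H(C\iota/n)^{1/(2p)}\}$.

The rates in the table have a common cause. A Bellman error at time $t$ moves the return by at most $\gamma^tD$, while coverage of the discounted occupancy guarantees only a share of the data proportional to $\gamma^t$ for that time. Features of the return at resolution $u$ are therefore learned from about $Nu$ samples. This makes the total variation rate nonparametric even for finite classes, with an exponent that does not depend on the reward dimension.

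### 1.1 Related Works

**Distributional RL.** Bellemare et al. (2017) noted the failure of contraction in total variation. Zhang et al. (2023) nevertheless proved root-$n$ total variation and Kolmogorov bounds for tabular MDPs with regular reward densities, when every state-action pair is sampled. Rowland et al. (2024) and Peng et al. (2024) gave near-minimax tabular rates in 1-Wasserstein distance.

With general function approximation, Hong et al. (2025) extend FLE to many training losses and measure error in metrics that induce a contraction. Kuang et al. (2026) give Wasserstein bounds for deep quantile regression. Both cover likelihood-free methods that we do not study. A Wasserstein bound can be converted to stronger distances by Markov's inequality or by interpolation (Ross, 2011; Chae & Walker, 2020), which gives the third column above. We know of no earlier minimax rate in total variation or Kolmogorov distance in this setting.

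**Offline policy evaluation.** Xie & Jiang (2020) showed that value errors can propagate linearly in the horizon. Using several iterates instead of the last one to reduce horizon dependence goes back to Scherrer & Lesner (2012). Reusing data through a union bound over pairs of functions is standard (Chen & Jiang, 2019), and our likelihood argument adapts Zhang (2006) and Agarwal et al. (2020).

Our lower bounds hide latent types in a large state space, an idea used by Foster et al. (2022) and Jia et al. (2024). The closest such result is by Xi & Xie (2026). They hide low-variance states among high-variance ones to prove an $H^2$ lower bound for offline policy learning at fixed coverage and class size. Our construction also captures $C$, $\log|\mathcal F|$ and the resolution $u$, with a class that is complete for the distributional Bellman operator.

## 2 Preliminaries

**Notations.** We write $d_{tv}$, $d_{ks}$ and $d_{w,p}$ for the total variation, Kolmogorov and $p$-Wasserstein distances, with $p\ge1$. For a vector, $\|\cdot\|$ is the Euclidean norm. For a signed measure, $\|\cdot\|_1$ is its total absolute mass. For a function, $\|g\|_\rho=(\mathbb E_\rho g^2)^{1/2}$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on their subscripts. All spaces are standard Borel.

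### 2.1 Discounted MDPs

Write $s=(x,a)$ for a state-action pair. The initial state has law $\mu$, and actions follow the target policy $\pi$. Given $s_t$, the reward $r_t\in[0,1]^d$ and the next pair $s_{t+1}$ are drawn independently. The return $z=\sum_{t\ge0}\gamma^tr_t$ has law $Z^\pi$ on $\mathcal Z=[0,H]^d$, whose diameter is $D=\sqrt d\,H$.

Let $d_t$ be the law of $s_t$, and let $d^\pi=H^{-1}\sum_t\gamma^td_t$. For a conditional distribution $f:s\mapsto f(s)$ on $\mathcal Z$, the Bellman backup $[\mathcal T^\pi f](s)$ is the law of $r+\gamma y$, where $(r,s')$ is a transition from $s$ and $y\sim f(s')$. We put $\langle f\rangle=\mathbb E_{s\sim d_0}f(s)$.

### 2.2 Offline Data and Function Class

The learner knows $\mu,\pi,\gamma$ and a class $\mathcal F$ of conditional distributions. It receives $n\ge2$ i.i.d. transitions $(s_j,r_j,s_j')$ with $s_j\sim\rho$. It draws the action in $s_j'$ from $\pi$ itself.

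Members of $\mathcal F$ have densities $f(z\mid s)$ with respect to a reference kernel $\nu_s$. For a finite class, $\nu_s=\sum_f f(s)$ always works. Fix $\delta\in(0,1)$ and set
$$T=\lceil H\log n\rceil,\qquad \beta=\delta/(4nT).$$
Suppose $\mathcal F$ is covered by $K$ brackets $0\le l\le f\le U$ with $\sup_s\int(U-l)\,d\nu_s\le\beta$, and define
$$\iota=\log(4TK^2/\delta).$$
For a finite class we can take $K=|\mathcal F|$. For Lebesgue densities we can take $K=N_{[]}(\beta H^{-d},\mathcal F,\|\cdot\|_\infty)$. This is the bracketing number of Wu et al. at a width smaller by the factor $\delta/(4T)$.

## 3 Averaged Fitted Likelihood Estimation

The algorithm differs from FLE in two ways: it does not split the data, and it outputs a mixture of iterates. As in Wu et al., we assume that the likelihood maximum is attained.

> **Algorithm 1: Averaged FLE**
>
> 1. Choose any $\hat f_0\in\mathcal F$.
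> 2. For $i=1,\dots,2T$:
>    - Draw $y_j\sim\hat f_{i-1}(s_j')$ independently and set $z_j=r_j+\gamma y_j$, for $j\in[n]$.
>    - Let $\hat f_i\in\arg\max_{f\in\mathcal F}\sum_j\log f(z_j\mid s_j)$.
> 3. Output $\hat Z=\frac1T\sum_{i=T+1}^{2T}\langle\hat f_i\rangle$.

For the last iterate, the error of each round acts at a single time step and may be concentrated on the states visited then. After averaging, one error function controls all time steps.

## 4 Theoretical Analysis

We first prove the coupling bound and its consequences, then treat Wasserstein coverage, and finally give the lower bounds. All proofs are in the appendices.

### 4.1 Guarantees at Every Resolution

**Assumption 4.1 (Coverage).** There is $C\ge1$ such that, for all $f,f'\in\mathcal F$,
$$\|d_{tv}(f,\mathcal T^\pi f')\|_{d^\pi}^2\le C\,\|d_{tv}(f,\mathcal T^\pi f')\|_\rho^2 .$$

This is the finite-horizon coverage condition of Wu et al., stated for the discounted occupancy. It holds whenever $d^\pi\le C\rho$.

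Our first result is a reduction to supervised learning. Let $\mathcal H_t=\sigma(s_0,r_0,\dots,r_{t-1},s_t)$ and
$$\mathcal Z_t=\sum_{j<t}\gamma^jr_j+\gamma^t\mathcal Z .$$
These cubes are nested, contain the return $z$, and have diameter $\gamma^tD$.

**Theorem 4.2.** *Under Assumption 4.1, fix $\hat f_0,\dots,\hat f_{2T}\in\mathcal F$ with $\|d_{tv}(\hat f_i,\mathcal T^\pi\hat f_{i-1})\|_\rho\le\zeta$ for all $i\in[2T]$. Let $\eta\ge\max\{2H\sqrt C\zeta,\gamma^{T/2}\}$. Jointly with a trajectory of $\pi$, one can construct $\hat z\sim\hat Z$ and $\tau\in\{0,\dots,T\}$ such that $\hat z\in\mathcal Z_\tau$ and, for all $k\le T$ and all events $E_t\in\mathcal H_t$,*
$$\sum_{t<k}\Pr(\tau=t,\ E_t)\le\eta\Big(\frac1H\sum_{t<k}\gamma^{-t}\Pr(E_t)\Big)^{1/2}.\tag{1}$$
*In particular, for all $u>0$,*
$$\Pr(\|\hat z-z\|>uD)\le\Pr(\gamma^\tau>u)\le\eta/\sqrt u.\tag{2}$$

To bound $\zeta$, we use the completeness condition of Wu et al. (their Assumption 4.12).

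**Assumption 4.3 (Bellman completeness).** For every $f\in\mathcal F$, some $g\in\mathcal F$ equals $\mathcal T^\pi f$ $\rho$-almost everywhere.

**Lemma 4.4.** *Under Assumption 4.3, with probability at least $1-\delta$, Algorithm 1 satisfies $\|d_{tv}(\hat f_i,\mathcal T^\pi\hat f_{i-1})\|_\rho\le3\sqrt{\iota/n}$ for all $i\in[2T]$.*

This removes the factor $T$ caused by data splitting, which Wu et al. left for future work.

Total variation guarantees need some regularity, as Theorem 4.9 will show. We require it only of the distribution being estimated.

**Definition 4.5 (Smoothness).** Let $\alpha>0$ and $\ell=\lfloor\alpha\rfloor+1$, and put $\nabla_vQ=Q-Q(\cdot-v)$. A distribution $Q$ is *$(\alpha,L)$-smooth* if $\|\nabla_v^\ell Q\|_1\le(L\|v\|/D)^\alpha$ for all $v\in\mathbb R^d$.

This is the usual $L^1$ Nikolskii condition. The associated smoothing operator is
$$\mathcal G_uQ=\sum_{j=1}^{\ell}(-1)^{j+1}\binom{\ell}{j}\,Q*\mathcal N(0,j^2u^2D^2I_d).$$
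Let $\hat Z_u$ be the normalized positive part of $\mathcal G_u\hat Z$.

**Corollary 4.6 (Main guarantee).** *Suppose Assumptions 4.1 and 4.3 hold, and let $N=n/(H^2C\iota)$. With probability at least $1-\delta$, all of the following hold.*

**(a)** *There is a coupling of $\hat z\sim\hat Z$ and $z\sim Z^\pi$ with*
$$\Pr(\|\hat z-z\|>uD)\le 6/\sqrt{Nu}\qquad\text{for all }u>0.$$
*Also, $d_{w,p}(\hat Z,Z^\pi)\le D(12/\sqrt N)^{1/p}$ for all $p\ge1$.*

**(b)** *If $Z^\pi$ is $(\alpha,L)$-smooth and $u=L^{-1}(L/N)^{1/(2\alpha+1)}$, then*
$$d_{tv}(\hat Z_u,Z^\pi)\lesssim_{\alpha,d}(L/N)^{\alpha/(2\alpha+1)}.$$
*If every $\langle f\rangle$ with $f\in\mathcal F$ is also $(\alpha,L)$-smooth, then $\hat Z$ itself satisfies this bound, so $\alpha$, $L$ and $C$ need not be known.*

**(c)** *If $d=1$ and $Z^\pi$ has a Lebesgue density at most $B/H$, where $B\le N$, then*
$$d_{ks}(\hat Z,Z^\pi)\le18\sqrt{(B/N)\log(eN/B)}.$$

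**(d)** *Let $L\ge1$. Suppose that, for $d_0$-almost every $s$ and every $v$, translating the reward law at $s$ by $v$ changes it by at most $L\|v\|/D$ in total variation. Then*
$$d_{tv}(\hat Z,Z^\pi)\le24\sqrt{L/N}.$$

Thus independent smooth noise in the first reward restores the root-$n$ rate in total variation. We will see that smoothness of the return, of any fixed order, does not.

### 4.2 Wasserstein Coverage

For discounted MDPs, Wu et al. use the following condition (their Assumption 4.10). It is also implied by $d^\pi\le C\rho$.

**Assumption 4.7 (Wasserstein coverage).** There is $C\ge1$ such that, for all $f,f'\in\mathcal F$,
$$\mathbb E_{d^\pi}d_{w,p}^{2p}(f,\mathcal T^\pi f')\le C\,\mathbb E_\rho d_{w,p}^{2p}(f,\mathcal T^\pi f').$$

**Theorem 4.8.** *Under Assumptions 4.3 and 4.7, with probability at least $1-\delta$,*
$$d_{w,p}(\hat Z,Z^\pi)\le D\min\big\{1,\ 7H(C\iota/n)^{1/(2p)}\big\}.$$

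Corollary 4.14 of Wu et al. has $H^{3/2}$ in place of $H$, and its $\widetilde O$ absorbs a power of the number of rounds. Counting that power and using their sharper Theorem D.2 gives $H^{1+1/p}$. Against the latter bound, Theorem 4.8 saves a factor $H^2$ in sample size for every $p$.

### 4.3 Lower Bounds

**Theorem 4.9.** *There is an absolute constant $c_1$ such that the following holds. Suppose*
$$\gamma\ge\tfrac12,\qquad C\ge10,\qquad \log K\ge c_1H\log^3n,\qquad N:=\frac{n}{H^2C\log K}\ge c_1.\tag{3}$$
*For every estimator $\tilde Z$ and each item below, there is an instance with $|\mathcal F|\le K$ satisfying Assumption 4.3 on which the stated inequality holds with probability at least $1/4$. In (a)–(d), the instance has $d^\pi\le C\rho$ and satisfies the hypothesis on the return or reward in the same item of Corollary 4.6.*

**(a)** *For any given $u\in[1/N,1/300]$, every coupling of $\tilde Z$ and $Z^\pi$ has $\Pr(\|\tilde z-z\|>uD)\gtrsim(Nu)^{-1/2}$. Taking $u=1/300$ gives $d_{w,p}(\tilde Z,Z^\pi)\gtrsim DN^{-1/(2p)}$.*

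**(b)** *For $L_0\le L\le N$, where $L_0$ depends only on $\alpha$ and $d$, we have $d_{tv}(\tilde Z,Z^\pi)\gtrsim_{\alpha,d}(L/N)^{\alpha/(2\alpha+1)}$.*

**(c)** *For $512\le B\le N/4$, we have $d_{ks}(\tilde Z,Z^\pi)\gtrsim\sqrt{(B/N)\log(eN/B)}$.*

**(d)** *For $256dH\le L\le N$, we have $d_{tv}(\tilde Z,Z^\pi)\gtrsim_d\sqrt{L/N}$.*

**(e)** *On an instance satisfying Assumption 4.7, we have $d_{w,p}(\tilde Z,Z^\pi)\gtrsim_pD\min\{1,H(C\log K/n)^{1/(2p)}\}$.*

Under (3), $\iota\asymp\log K$ for constant $\delta$, so these bounds match Corollary 4.6 and Theorem 4.8 up to constants. In particular, the logarithm in the Kolmogorov rate is necessary. Taking $L=N$ in (b) shows that the total variation risk is bounded away from zero without regularity. Items (a) and (e) show that, for $p>1$, Wasserstein coverage has a strictly worse horizon dependence than density-ratio coverage.

## 5 Discussion and Future Work

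Total variation guarantees for discounted distributional OPE do not require a contraction. Their cost is set by how little data discounted coverage guarantees at late times, and averaged FLE attains the resulting rates.

Our lower bounds have two limitations. They require $\log|\mathcal F|$ to be at least $H$ times a polylogarithmic factor, and smaller classes may allow faster rates. Also, items (a)–(d) use completeness in the $\rho$-almost-everywhere form of Wu et al. We have not proved them for classes that are complete at every state.

## References

- Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- Bellemare, M. G., Dabney, W., and Munos, R. A distributional perspective on reinforcement learning. *ICML*, 2017.
- Chae, M. and Walker, S. G. Wasserstein upper bounds of the total variation for smooth densities. *Statistics & Probability Letters*, 2020.
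- Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Hong, S., Wang, J., Qi, Z., and Wong, R. K. W. A principled path to fitted distributional evaluation. arXiv:2506.20048, 2025.
- Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- Kuang, Q., Wang, C., Jiao, Y., and Zhou, F. Distributional off-policy evaluation with deep quantile process regression. arXiv:2604.18143, 2026.
- Peng, Y., Zhang, L., and Zhang, Z. Statistical efficiency of distributional temporal difference learning and Freedman's inequality in Hilbert spaces. arXiv:2403.05811, 2024.
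- Ross, N. Fundamentals of Stein's method. *Probability Surveys*, 2011.
- Rowland, M., Wenliang, L. K., Munos, R., Lyle, C., Tang, Y., and Dabney, W. Near-minimax-optimal distributional reinforcement learning with a generative model. arXiv:2402.07598, 2024.
- Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.
- Wu, R., Uehara, M., and Sun, W. Distributional offline policy evaluation with predictive error guarantees. *ICML*, 2023. arXiv:2302.09456.
- Xi, S. and Xie, T. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- Xie, T. and Jiang, N. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.
- Zhang, L., Peng, Y., Liang, J., Yang, W., and Zhang, Z. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
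- Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A Supporting Lemmas

### A.1 Standard Facts

The quantities $d_{tv}$ and $d_{w,p}^p$ are jointly convex. On $\mathcal Z$ we have $d_{w,p}^p\le D^pd_{tv}$. For probability densities, $d_{tv}(f,g)\le\|\sqrt f-\sqrt g\|_{L^2}$.

We use Le Cam's argument in the following form. Suppose two families of instances have mixture data laws within total variation $1/2$, and no output is acceptable for both families. Then every estimator fails with probability at least $1/4$ on some instance.

We also use the mixture $\chi^2$ bound (Ingster & Suslina, 2003). If $P_j$ has density $\Lambda_j$ with respect to $P_0$, and $j,j'$ are i.i.d. random indices, then
$$4\,d_{tv}^2\big(\mathbb E_jP_j^{\otimes n},P_0^{\otimes n}\big)\le\mathbb E_{j,j'}\big(\mathbb E_{P_0}\Lambda_j\Lambda_{j'}\big)^n-1.\tag{4}$$

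### A.2 Embedding Perturbations into MDPs

The next lemma hides arbitrary perturbations of the return, at one or several resolutions, inside Bellman complete instances.

**Lemma A.1.** *Assume (3), and let $c_0=1/128$ and $1\le J\le\log_2n$. For $i\in[J]$, take*

- *weights $\omega_i>0$ summing to one, and scales $u_i\in[1/(2n),1]$;*
- *laws $A_i$ on $[0,H/4]^d$ and $Q_i^\pm$ on $[0,u_iH/128]^d$;*
- *numbers $0\le\Delta_i\le c_0\min\{1,(JN\omega_iu_i)^{-1/2}\}$.*

*Put $Q_i(v)=\frac{1+v}2Q_i^++\frac{1-v}2Q_i^-$ and*
$$Z_\pm=\sum_i\omega_i\,A_i*Q_i(\pm\Delta_i).$$
*There are two finite families of one-action MDPs with return laws $Z_+$ and $Z_-$, respectively. They share the state space, $\mu$, $\rho$, a reward function with values in $[0,1/2]^d$, and a class with $|\mathcal F|\le K$. Every member satisfies Assumption 4.3 and $d^\pi\le C\rho$. The uniform mixtures of their data laws are within total variation $1/2$.*

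*Proof.* Let $m=\lceil H\rceil$, $M=\lfloor K^{1/(2Jm)}\rfloor$ and $R=100n^2$. We have $H/2\le m-1$, $m+1\le2H$ and $H\le\sqrt n$. For large $c_1$, condition (3) gives
$$\log M\ge\frac{\log K}{4Jm},\qquad\sqrt M\ge100J(m+1).\tag{5}$$

The MDP starts in branch $i$ with probability $\omega_i$. We describe one branch and drop its index. Let $k\ge1$ be the least integer with $\gamma^k\le u/2$, and put
$$\epsilon=\frac{\Delta}{m-1},\qquad a_h=1-(h-1)\epsilon,\qquad q_h=\frac{\epsilon}{a_h}.$$
Then $m\epsilon\le1/64$ and $1-q_h=a_{h+1}/a_h$. Also $\gamma^{k+m+1}\ge u/64$, because $\gamma^k\ge u/4$ and $\gamma^{m+1}\ge\gamma^{H+2}\ge1/16$.

**Step 1: States.** There are three groups of states.

- *Absorbing states* $[b]$, for $b\in[0,1/2]^d$, have reward $b$. They are shared by all branches.
- *Corridor states* $(t,b)$, for $0\le t<k$ and $b\in[0,1/2]^d$, have reward $b$. The branch starts at $(0,b)$, where $b\sum_{t<k}\gamma^t\sim A$. This is feasible since the sum is at least $H/2$.
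- *Layers* $h=1,\dots,m+1$ have reward zero. Layer $h$ contains *inner states* $(h,\sigma,\xi)$, with label $\sigma\in\{\pm1\}^M$ and serial number $\xi\in[4R]$. It also contains *decoys* $(h,y)$, with $y\in\{\pm1\}^{\{0,\dots,M\}}$.

To *exit with bias $v$* from layer $h$ means to move to $[b]$, where $\gamma^{k+h}Hb\sim Q(v)$. This is feasible since $\gamma^{k+h}\ge u/64$.

**Step 2: Transitions.** A sign $\theta=\pm1$, common to all branches, selects the family. A member of the family is specified, in each branch, by indices $j_1,\dots,j_{m+1}\in[M]$ and by a set of $R$ *live* serial numbers for every $(h,\sigma)$. The remaining inner states are *idle*.

The corridor moves from $(t,b)$ to $(t+1,b)$, and from its last step to a uniform live state of layer 1. Decoys and all states of layer $m+1$ exit with bias 0. For $h\le m$, define two kernels from $(h,\sigma)$, ignoring serial numbers.

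- $P^{\rm live}$ exits with bias $\sigma_{j_h}$ with probability $q_h$. Otherwise it moves to an inner label $(h+1,\sigma')$, uniform subject to $\sigma'_{j_{h+1}}=\theta$.
- $\bar P$ exits with bias 0 with probability $q_h$. With probability $(1-q_h)/2$ it moves to a uniform inner label $(h+1,\sigma')$. With probability $(1-q_h)/2$ it moves to a decoy $(h+1,y)$, where the density of $y$ relative to the uniform law is
$$1+8\epsilon\,(y_0\sigma_{j_h}+\theta y_{j_{h+1}}).\tag{6}$$

Since $Q(\pm1)\le2Q(0)$, we have $P^{\rm live}\le4\bar P$. Live states use $P^{\rm live}$, and idle states use the probability kernel $(4\bar P-P^{\rm live})/3$. Whenever the next state is inner, its serial number is uniform among the live ones.

A trajectory never visits an idle state or a decoy. It reaches layer $h$ at time $k+h-1$ with probability $a_h$, and exits from each layer $h\le m$ with probability $\epsilon$. The mean exit bias is $\theta$ in layers $2,\dots,m$ and zero in layers 1 and $m+1$. The return of the branch therefore has law $A*Q(\theta\Delta)$.

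**Step 3: Coverage.** Define a measure $\bar d$ that does not depend on the parameters. On corridors it equals $d^\pi$. On absorbing states it is twice the occupancy obtained by setting all exit biases to zero. On the inner states of each layer it is uniform, with total mass $4\omega u/H$. It is zero on decoys.

The true occupancy of a layer has mass at most $\omega u/(2H)$ and is uniform on at least one eighth of its inner states. Together with $Q(v)\le2Q(0)$, this gives $d^\pi\le\bar d$. The total mass of $\bar d$ is at most $2+4(m+1)/H\le10$. Let $\rho$ be $\bar d/C$, with the remaining mass placed on $[0]$.

**Step 4: The class.** For an integer $c$ and $j\in[M]$, define a score on a layer by
$$g_{c,j}(h,\sigma,\xi)=\epsilon(c+\sigma_j),\qquad g_{c,j}(h,y)=\epsilon c+(y_0+y_j)/4 .$$
In each branch, a member of $\mathcal F$ chooses one such score with $|c|\le m-h$ for every layer $h\le m$. On layer $m+1$, the score is fixed to be $0$ at inner states and $y_0/4$ at decoys. The member also chooses an integer $c'_t$ with $|c'_t|\le m$ for every corridor step. It predicts

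- the point mass at $Hb$, at the state $[b]$;
- the law of $\gamma^{-(k+h-1)}Y$ with $Y\sim Q(g/a_h)$, at a state of layer $h$ with score $g$;
- the law of $b\sum_{t'<k-t}\gamma^{t'}+\gamma^{-t}Y$ with $Y\sim Q(\epsilon c'_t)$, at the state $(t,b)$.

These are distributions on $\mathcal Z$, since $|g|\le m\epsilon+1/2\le a_h$ and $\gamma^{k+m}\ge u/64$. As $k\le1+H\log(4n)$,
$$\log|\mathcal F|\le Jm\log M+J\big(m+\max_ik_i\big)\log(2m+1)\le\tfrac12\log K+O(H\log^3n)\le\log K .$$

**Step 5: Completeness.** The map $v\mapsto Q(v)$ is affine. Hence, under either $P^{\rm live}$ or $\bar P$, the backup at an inner state of layer $h\le m$ has the form above, with score
$$\epsilon\cdot(\text{exit bias})+\mathbb E[\text{next score}\mid\text{no exit}].$$
Suppose $h<m$ and the next score is $g_{c,j}$. Write $\chi=\mathbf 1\{j=j_{h+1}\}$. The two kernels give, respectively,
$$\epsilon\sigma_{j_h}+\epsilon(c+\theta\chi)\qquad\text{and}\qquad\epsilon c+\tfrac12\cdot\tfrac14\cdot8\epsilon(\sigma_{j_h}+\theta\chi).$$
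Both equal $g_{c+\theta\chi,\,j_h}$, which is allowed in layer $h$. For $h=m$, both give $g_{0,j_m}$. By linearity, the idle kernel gives the same backup.

At inner states of layer $m+1$ the backup has score zero, and at absorbing states it is unchanged. In the corridor, $c'_t$ is replaced by $c'_{t+1}$, and $c'_{k-1}$ by the integer $c$ of layer 1. Decoys have $\rho$-mass zero, so Assumption 4.3 holds.

**Step 6: Serial numbers carry almost no information.** Call the data with serial numbers erased the *reduced data*. For each label, exactly one quarter of the inner states are live. The reduced data are therefore i.i.d., with kernel $\bar P$ at the inner labels of layers $h\le m$.

With probability at least $1-2n^2/R=0.98$, no inner state occurs twice in the full data. After averaging over the live sets, the data law is invariant under permutations of the serial numbers of each $(h,\sigma)$. Given the reduced data and no repetition, the serial numbers are thus uniform over assignments without repetition. So the full mixture law is within total variation $0.02$ of a parameter-free randomization of the reduced data.

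**Step 7: Reduced data carry almost no information.** Let $P_0$ be the law of one reduced sample with (6) replaced by 1. It does not depend on the parameters. Fix $\theta$, and let $\Lambda_{\mathbf j}$ be the likelihood ratio for the index array $\mathbf j=(j_{i,h})$.

Each layer of branch $i$ has $\rho$-mass $\rho_i=4\omega_iu_i/(HC)$. The functions $y_0\sigma_j$ and $y_j$, for $j\in[M]$, are centered and orthonormal under the uniform law. Each index $j_{i,h}$ enters the decoy laws of at most two layers, and a decoy is chosen with probability at most $1/2$. Hence
$$\mathbb E_{P_0}\Lambda_{\mathbf j}\Lambda_{\mathbf j'}\le1+\sum_{i=1}^J\sum_{h=1}^{m+1}64\rho_i\epsilon_i^2\,\mathbf 1\{j_{i,h}=j'_{i,h}\}.$$
By $\epsilon_i\le2\Delta_i/H$, the bound on $\Delta_i$, and (5),
$$64n\rho_i\epsilon_i^2\le\frac{1024c_0^2\log K}{JH}=\frac{\log K}{16JH}\le\tfrac12\log M.$$
For independent uniform arrays, the coincidences $j_{i,h}=j'_{i,h}$ are independent and have probability $1/M$. The right side of (4) is therefore at most
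$$(1+M^{-1/2})^{J(m+1)}-1\le e^{0.01}-1.$$
Each reduced mixture is thus within $0.06$ of $P_0^{\otimes n}$. The two full mixtures are within $2(0.06+0.02)<1/2$. ∎

**Remark A.2.** The class can be given Lebesgue densities. Add small independent uniform noise to all rewards, and convolve all predictions with the law of the discounted noise sum. This preserves completeness, coverage, indistinguishability, smoothness and density bounds. By lower semicontinuity, sufficiently small noise preserves the separations used below up to a factor of two.

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

Let $e_i=d_{tv}(\hat f_i,\mathcal T^\pi\hat f_{i-1})$ and $\bar e=T^{-1}\sum_{i=1}^{2T}e_i$. By coverage, $\|\bar e\|_{d^\pi}\le2\sqrt C\zeta\le\eta/H$.

Draw a trajectory of $\pi$ and an independent uniform index $I\in\{T+1,\dots,2T\}$. We construct $y_T,\dots,y_0$ backward so that
$$y_t\mid(\mathcal H_t,I)\ \sim\ \hat f_{I-t}(s_t).$$
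Draw $y_T$ from this law. Given $y_{t+1}$, set $\tilde y_t=r_t+\gamma y_{t+1}$. By the tower property, its law given $(\mathcal H_t,I)$ is $g=[\mathcal T^\pi\hat f_{I-t-1}](s_t)$.

Put $f=\hat f_{I-t}(s_t)$ and take densities with respect to $f+g$. Using fresh randomness, set $y_t=\tilde y_t$ with probability $\min\{1,(f/g)(\tilde y_t)\}$. Otherwise draw $y_t$ from the normalized measure $(f-g)_+$. This is the maximal coupling, so $y_t$ has the required law and
$$\Pr(y_t\ne\tilde y_t\mid\mathcal H_t,I)=e_{I-t}(s_t).$$

Set $\hat z=y_0$, which has law $\hat Z$. Let $\tau$ be the smallest $t<T$ with $y_t\ne\tilde y_t$, or $T$ if there is none. Then $\hat z=\sum_{t<\tau}\gamma^tr_t+\gamma^\tau y_\tau\in\mathcal Z_\tau$.

Averaging over $I$ gives $\Pr(\tau=t\mid\mathcal H_t)\le\bar e(s_t)$ for $t<T$. By Cauchy–Schwarz,
$$\sum_{t<k}\Pr(\tau=t,E_t)\le\sum_{t<k}\mathbb E[\mathbf 1_{E_t}\bar e(s_t)]\le\Big(\sum_{t<k}\gamma^{-t}\Pr(E_t)\Big)^{1/2}\Big(\sum_{t\ge0}\gamma^t\,\mathbb E_{d_t}\bar e^2\Big)^{1/2}.$$
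The last factor is $\sqrt H\|\bar e\|_{d^\pi}\le\eta/\sqrt H$. This proves (1).

Both $\hat z$ and $z$ lie in $\mathcal Z_\tau$, which gives the first inequality of (2). The second is trivial if $u\ge1$ or $u<\gamma^T\le\eta^2$. Otherwise, let $k\le T$ be the number of $t\ge0$ with $\gamma^t>u$. Then $\sum_{t<k}\gamma^{-t}\le H/u$, and (1) with sure events gives the claim. ∎

### B.2 Proof of Lemma 4.4

For each nonempty bracket $[l_k,U_k]$, fix a member $f_k$ and some $g_k\in\mathcal F$ with $g_k=\mathcal T^\pi f_k$ $\rho$-almost everywhere. Let $\bar l_k$ be $l_k$ normalized to a conditional distribution, and put $p_k=\mathcal T^\pi\bar l_k$. Every $f$ in the bracket satisfies $f\ge(1-\beta)\bar l_k$. Hence
$$d_{tv}(p_k,\mathcal T^\pi f)\le\beta,\qquad g_k\ge(1-\beta)p_k\quad\rho\text{-a.e.}$$
In particular, $p_k$ has a density for $\rho$-almost every $s$.

For every round $i$, bracket $k$ and sample $j$, draw $y_{ikj}\sim\bar l_k(s'_j)$ in advance, and put $z_{ikj}=r_j+\gamma y_{ikj}$. When $\hat f_{i-1}$ lies in bracket $k$, we realize its draw as $y_{ikj}$ with probability $1-\beta$, and as a draw from the residual distribution otherwise. With probability at least $1-2Tn\beta=1-\delta/2$, no residual is ever used.

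For fixed $(i,k)$, the pairs $(s_j,z_{ikj})$ are i.i.d. with conditional law $p_k$. For an upper bracket $U$, let $a(k,U)=\mathbb E_\rho\int\sqrt{Up_k}\,d\nu_s$. By Markov's inequality and a union bound over at most $2TK^2$ triples, with probability at least $1-\delta/2$,
$$\prod_{j}\sqrt{(U/p_k)(z_{ikj}\mid s_j)}\le e^\iota\,a(k,U)^n\qquad\text{for all }i,k,U.$$

Assume both events. Let $\hat f_{i-1}$ lie in bracket $k$, and let $U$ be the upper bracket of $\hat f_i$. At the samples of round $i$, almost surely,
$$\prod_jU\ge\prod_j\hat f_i\ge\prod_jg_k\ge(1-\beta)^n\prod_jp_k .$$
Therefore $a(k,U)\ge(1-\beta)^{1/2}e^{-\iota/n}\ge1-\beta-\iota/n$. In $L^2(\rho\otimes\nu)$,
$$\|\sqrt U-\sqrt{p_k}\|^2\le2+\beta-2a(k,U)\le3\beta+2\iota/n,\qquad\big\|\sqrt U-\hat f_i^{1/2}\big\|^2\le\beta.$$
By the triangle inequality and $\beta\le\iota/(4n)$,
$$\|d_{tv}(\hat f_i,\mathcal T^\pi\hat f_{i-1})\|_\rho\le\sqrt{3\beta+2\iota/n}+\sqrt\beta+\beta\le3\sqrt{\iota/n}.\qquad∎$$

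### B.3 Proof of Corollary 4.6

Condition on iterates satisfying Lemma 4.4. Since $\gamma^T\le1/n\le1/N$, Theorem 4.2 applies with $\eta=6/\sqrt N$. Integrating (2) gives
$$\mathbb E\gamma^{p\tau}\le\frac{p\eta}{p-1/2}\le2\eta,\qquad\mathbb E\min\{1,\gamma^\tau/u\}\le\frac{2\eta}{\sqrt u}.\tag{7}$$

**(a)** This follows from (2) and the first bound in (7).

**(b)** Let $G$ be a standard Gaussian vector. The binomial formula gives $Q-\mathcal G_uQ=\mathbb E\,\nabla_{uDG}^\ell Q$. For $(\alpha,L)$-smooth $Q$, it follows that
$$\|Q-\mathcal G_uQ\|_1\le(Lu)^\alpha\,\mathbb E\|G\|^\alpha.\tag{8}$$
Two Gaussians with covariance $\sigma^2I_d$ and means $v,v'$ are within total variation $\min\{1,\|v-v'\|/\sigma\}$. The coupling and (7) therefore give
$$\|\mathcal G_u\hat Z-\mathcal G_uZ^\pi\|_1\le2^{\ell+2}\eta/\sqrt u.\tag{9}$$
For the chosen $u$, both $(Lu)^\alpha$ and $(Nu)^{-1/2}$ equal $(L/N)^{\alpha/(2\alpha+1)}$. Taking the positive part does not increase the distance to $Z^\pi$, and normalizing at most doubles it. This proves the first claim.

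For the second, $\hat Z$ is $(\alpha,L)$-smooth by convexity. Combine (9) with (8) applied to both $\hat Z$ and $Z^\pi$.

**(c)** Put $\lambda=\eta\sqrt B$. We may assume $\lambda\le1/2$, since otherwise the claimed bound exceeds one. Fix a threshold $b$, and let $E_t=\{b\in\mathcal Z_t\}\in\mathcal H_t$. These events decrease in $t$. On $E_t$ we have $|z-b|\le\gamma^tH$, so
$$\Pr(E_t)\le\min\{1,2B\gamma^t\}.$$

Let $k$ be the least integer with $2B\gamma^k\le\lambda$. Then $k\le T$, because $2B\gamma^T\le2\lambda^2\le\lambda$. In the sum $\sum_{t<k}\gamma^{-t}\Pr(E_t)$, the terms with $2B\gamma^t\ge1$ contribute at most $2BH$. There are at most $1+H\log(1/\lambda)$ other terms, each at most $2B$. The sum is thus at most $2BH(2+\log(1/\lambda))$.

If exactly one of $\hat z$ and $z$ is at most $b$, then $b\in\mathcal Z_\tau$. By (1), the two distribution functions at $b$ differ by at most
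$$\Pr(E_k)+\sum_{t<k}\Pr(\tau=t,E_t)\le\lambda+\lambda\sqrt{4+2\log(1/\lambda)}\le3\lambda\sqrt{\log(e/\lambda)}.$$
Substituting $\lambda=6\sqrt{B/N}$ proves the claim.

**(d)** Use the construction of Section B.1. Write $z=r_0+\gamma z'$, and recall that $\tilde y_0=r_0+\gamma y_1$. Given $s_0$, the reward $r_0$ is independent of $(y_1,z')$. Conditionally on $(s_0,y_1,z')$, the laws of $\tilde y_0$ and $z$ are therefore translates of the reward law that differ by the shift $\gamma(y_1-z')=\tilde y_0-z$.

Since $\tilde y_0=\hat z$ unless $\tau=0$,
$$d_{tv}(\hat Z,Z^\pi)\le\Pr(\tau=0)+\mathbb E\min\{1,L\|\tilde y_0-z\|/D\}\le2\Pr(\tau=0)+\mathbb E\min\{1,L\gamma^\tau\}.$$
By (1) and (7), this is at most $2\eta+2\eta\sqrt L\le24\sqrt{L/N}$. ∎

### B.4 Proof of Theorem 4.8

Let $w_i=d_{w,p}(\hat f_i,\mathcal T^\pi\hat f_{i-1})$. On the event of Lemma 4.4, Assumption 4.7 gives
$$\mathbb E_{d^\pi}w_i^p\le(C\,\mathbb E_\rho w_i^{2p})^{1/2}\le3D^p\sqrt{C\iota/n}.$$
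For any $f,g$, sharing the first $t$ transitions and optimally coupling the remainders shows that
$$d_{w,p}\big(\langle(\mathcal T^\pi)^tf\rangle,\langle(\mathcal T^\pi)^tg\rangle\big)\le\gamma^t\big(\mathbb E_{d_t}d_{w,p}^p(f,g)\big)^{1/p}.$$
For $i>T$, telescoping through $\langle(\mathcal T^\pi)^t\hat f_{i-t}\rangle$, $t=0,\dots,T$, gives
$$d_{w,p}(\langle\hat f_i\rangle,Z^\pi)\le X_i+\gamma^TD,\qquad X_i=\sum_{t<T}\gamma^t(\mathbb E_{d_t}w_{i-t}^p)^{1/p}.$$
By Hölder's inequality, $X_i^p\le H^{p-1}\sum_{t<T}\gamma^t\mathbb E_{d_t}w_{i-t}^p$. Summing over $i$ and grouping terms by $i-t$ yields
$$\frac1T\sum_{i=T+1}^{2T}X_i^p\le\frac{H^p}{T}\sum_{i=1}^{2T}\mathbb E_{d^\pi}w_i^p\le6H^pD^p\sqrt{C\iota/n}.$$
Convexity of $d_{w,p}^p$ and Minkowski's inequality now give
$$d_{w,p}(\hat Z,Z^\pi)\le6HD(C\iota/n)^{1/(2p)}+D/n\le7HD(C\iota/n)^{1/(2p)}.$$
The bound $D$ is trivial. ∎

### B.5 Proof of Theorem 4.9

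In each part we exhibit two separated return laws and apply Le Cam's argument.

**(a)** Apply Lemma A.1 with $J=1$, $u_1=300u$ and $\Delta=c_0(Nu_1)^{-1/2}$. Let $A$ and $Q^-$ be point masses at 0, and let $Q^+$ be the point mass at $(u_1H/128)\mathbf 1$.

The two atoms are more than $2uD$ apart. Every coupling of $Z_+$ and $Z_-$ pairs different atoms with probability at least $\Delta$. By the gluing lemma, no law can be coupled within distance $uD$ to each of $Z_+$ and $Z_-$ with both failure probabilities below $\Delta/2$.

**(b)** Put
$$\lambda=(L/N)^{1/(2\alpha+1)},\qquad S=\lceil L/\lambda\rceil,\qquad u=1/S,\qquad W=H/128,\qquad w=uW.$$
Then $L/\lambda\le S\le2L/\lambda\le2N$ and $(Nu)^{-1/2}\ge\lambda^\alpha$.

Let $\phi_w$ be the density of a sum of $\ell$ independent uniform vectors on $[0,w/\ell]^d$. Let $A$ be the law of a sum of $\ell$ independent uniform vectors on the grid $(w/\ell)\{0,\dots,S-1\}^d$. Then $A*\phi_w=\phi_W$.

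The function $\psi(z)=\cos(2\pi\ell z_1/w)$ is invariant under grid translations. Its phase is uniform modulo $2\pi$ under both $\phi_w$ and $\phi_W$. Hence $Q^\pm=\phi_w(1\pm\psi)$ are probability densities. Lemma A.1 applies with $J=1$ and $\Delta=c\lambda^\alpha$ for any $c\le c_0$, and gives
$$Z_\pm=\phi_W(1\pm\Delta\psi),\qquad d_{tv}(Z_+,Z_-)\ge\Delta\int\phi_W\psi^2=\Delta/2 .$$

It remains to check smoothness. By placing each derivative on a different convolution factor, we see that the partial derivatives of $\phi_W$ of order $j\le\ell$ are measures of mass at most $(2\ell/W)^j$. By the Leibniz rule, those of $\phi_W\psi$ of order $\ell$ have mass at most $(9\ell/w)^\ell$. For either function $g$,
$$\|\nabla_v^\ell g\|_1\le\min\Big\{2^\ell\|g\|_1,\ (\sqrt d\|v\|)^\ell\max_{|\mathbf k|=\ell}\|\partial^{\mathbf k}g\|_1\Big\}.$$
Using $\min\{1,x^\ell\}\le x^\alpha$, we obtain
$$\|\nabla_v^\ell Z_\pm\|_1\lesssim_{\alpha,d}(1+\Delta S^\alpha)(\|v\|/D)^\alpha\le\big(1+c(2L)^\alpha\big)(\|v\|/D)^\alpha .$$
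Thus $Z_\pm$ are $(\alpha,L)$-smooth when $c$ is small and $L_0$ is large, depending only on $\alpha$ and $d$.

**(c)** Here we perturb many resolutions around one threshold. Let
$$J=\big\lfloor\tfrac12\log_2(N/B)\big\rfloor,\qquad\omega_i=\frac{2^{-i}}{1-2^{-J}},\qquad u_i=\frac{512\,\omega_i}{B},\qquad w_i=\frac{u_iH}{128}.$$
Since $\omega_i\ge\sqrt{B/N}$, we have $u_i\in[1/N,1]$, and we may take
$$\Delta_i=c_0(JN\omega_iu_i)^{-1/2}=\frac{c_0}{\omega_i}\sqrt{\frac{B}{512JN}}\le c_0 .$$
Let $A_i$ be the point mass at $H/8-w_i/2$. Let $Q_i^-$ and $Q_i^+$ be uniform on $[0,w_i/4]$ and $[3w_i/4,w_i]$, respectively.

Branch $i$ is supported on $\{w_i/4\le|z-H/8|\le w_i/2\}$. These sets overlap only at endpoints, because $w_{i+1}=w_i/2$. The densities of $Z_\pm$ are therefore at most $4\omega_i/w_i=B/H$. At $H/8$, their distribution functions differ by
$$\sum_i\omega_i\Delta_i=c_0\sqrt{JB/(512N)}\gtrsim\sqrt{(B/N)\log(eN/B)} .$$

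**(d)** Use the point masses of part (a) with $u_1=256d/L$ and $\Delta=c_0\sqrt{L/(256dN)}$. The atoms differ by $2dH/L$ in each coordinate.

Add independent uniform noise on $[0,dH/L]^d$ to the reward at the first corridor step, and convolve the predictions at these states with the same noise. No transition enters these states, so completeness is preserved. The noise carries no information about the parameters.

Translating the noise by $v$ changes its law by at most $\sqrt d\|v\|L/(dH)=L\|v\|/D$ in total variation. The two components of the return remain disjoint, so $d_{tv}(Z_+,Z_-)=\Delta$.

**(e)** This part uses a separate one-action construction. Let $m=\lceil H\rceil$ and $M=\lfloor K2^{-m}\rfloor\ge\sqrt K$, and put
$$\epsilon^2=\frac{\log M}{2n}\le1,\qquad\kappa=\min\Big\{1,\ \frac{\gamma H}{2p}\Big(\frac{C\epsilon^2}{4}\Big)^{1/(2p)}\Big\}.$$
The instances are indexed by $\theta\in\{0,1\}$, which selects the family, and $j\in[M]$. There are absorbing states $[0]$ and $[\mathbf 1]$ with rewards $0$ and $\mathbf 1$, and three further groups of states.

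- A chain $o_0\to\dots\to o_{m-1}\to o_m=[0]$ starts at the initial state $o_0$. Each $o_t$ with $t<m$ has reward $\theta\kappa\mathbf 1$.
- Each copy $o'_t$, for $t<m$, has reward zero and moves to $o_{t+1}$.
- Each probe $\sigma\in\{\pm1\}^M$ has reward zero. It moves to $[\mathbf 1]$ with probability $(1+(2\theta-1)\epsilon\sigma_j)/2$, and to $[0]$ otherwise.

Let $\rho(o'_t)=d^\pi(o_t)/2$. Spread the remaining mass, which is at least $1/2$, uniformly over the probes.

For $b=(b_0,\dots,b_{m-1})\in\{0,1\}^m$ and $i\in[M]$, let $f_{b,i}$ predict

- the true return at the absorbing states;
- the point mass at $\kappa\mathbf 1\sum_{h=0}^{m-t-1}\gamma^hb_h$ at $o_t$, and the same without the term $h=0$ at $o'_t$;
- the value $\gamma H\mathbf 1$ with probability $(1+(2b_0-1)\epsilon\sigma_i)/2$, and $0$ otherwise, at probe $\sigma$.

This class has at most $K$ members. It is complete at every state, since $\mathcal T^\pi f_{b,i}=f_{(\theta,b_0,\dots,b_{m-2}),\,j}$.

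To check Assumption 4.7, put $q=2p$, $V=d_{w,p}(f_{b,i},f_{b',i'})$ and $\chi=\mathbf 1\{b_0\ne b'_0\}$. Then $V(o_t)\le V(o'_t)+\kappa\sqrt d\,\chi$. Convexity with weights $1-1/q$ and $1/q$ gives $(x+y)^q\le e\,x^q+q^qy^q$ for $x,y\ge0$. Therefore
$$\mathbb E_{d^\pi}V^q\le2e\sum_t\rho(o'_t)V(o'_t)^q+\chi\,C(\gamma D)^q\epsilon^2/4 .$$
If $\chi=1$, then $V(\sigma)^q=(\gamma D)^q\epsilon^2(\sigma_i+\sigma_{i'})^2/4$, so the probes contribute at least $(\gamma D)^q\epsilon^2/4$ to $\mathbb E_\rho V^q$. Since $2e\le C$, we conclude that $\mathbb E_{d^\pi}V^q\le C\,\mathbb E_\rho V^q$.

Only the probe samples depend on $(\theta,j)$. Compare them with probes that choose their next state by a fair coin. For either $\theta$ and uniform $j$, the right side of (4) is at most $(1+\epsilon^2)^n/M\le M^{-1/2}$. The two mixtures are thus within total variation $M^{-1/4}\le1/2$.

Finally, the two returns are deterministic, and their distance is
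$$\kappa D(1-\gamma^m)\ge\kappa D/2\gtrsim_pD\min\{1,H(C\log K/n)^{1/(2p)}\}.\qquad∎$$
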